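# Sub-Quadratic Attention up to the Orthogonal Vectors Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention on $n$ tokens takes quadratic time to evaluate directly. For head dimension $d=O(\log n)$ and error $1/\mathrm{poly}(n)$, Alman and Song gave an almost linear time algorithm when the entries are at most $B=o(\sqrt{\log n})$. Aliakbarpour, Braverman, Yin, and Zhang obtained sub-quadratic time for unbounded entries that are independent and sub-Gaussian.

We give a truly sub-quadratic algorithm for *worst-case* inputs whenever $d=O(\log n)$ and $d\log(1+B^2/\log n)=O(\log n)$. Here $B$ only has to bound the root mean square of each row. This covers $B=C\sqrt{\log n}$ for every constant $C$, with a saving in the exponent that decays roughly like $1/\log C$. It also covers sub-Gaussian entries with variance proxy $O(\log n)$, causal masks, and gradients. Under the Orthogonal Vectors Hypothesis, our condition on $B$ is necessary in every dimension $\omega(1)\le d\le O(\log n)$, even for constant error.

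## 1 Introduction

Large language models are built from Transformer layers [VSP+17], and each layer compares every token with every other token through softmax attention. On $n$ tokens this produces an $n\times n$ matrix, which dominates the cost for long contexts. A sub-quadratic algorithm must apply this matrix without writing it down.

The standard way to do so at high accuracy is to replace the matrix by one of low rank. This works only while the queries and keys are small. We ask how large they can be before every truly sub-quadratic algorithm, meaning one with running time $n^{2-\Omega(1)}$, must fail.

**Organization.** Section 1.1 defines the problem and reviews what is known. Section 1.2 states our theorems.

### 1.1 Problem Setup and Prior Approaches

**Definition 1.1** (Approximate attention). For $Q,K,V\in\mathbb R^{n\times d}$, let $A:=\exp(QK^\top/d)$, with $\exp$ applied entrywise, and let $D:=\mathrm{diag}(A\mathbf 1_n)$. Given $\epsilon>0$, the task is to find $P\in\mathbb R^{n\times d}$ with
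$$\|P-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty .$$

One parameter captures the joint effect of dimension and magnitude.

**Definition 1.2** (Scale and load). The pair $(Q,K)$ has *scale* $B$ if every row of $Q$ and $K$ has Euclidean norm at most $B\sqrt d$. The *load* is
$$\Lambda:=\frac{d}{\log n}\cdot\log\Big(1+\frac{B^2}{\log n}\Big).$$

Matrices with entries in $[-B,B]$ have scale $B$. For the normalization $\exp(QK^\top/\sqrt d)$, replace $B^2$ by $B^2\sqrt d$ throughout.

The following is known for $d=O(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$.

- **Low-rank upper bounds.** Time $n^{1+o(1)}$ suffices for $B=o(\sqrt{\log n})$ [AS23]. WildCat [SM26] gives explicit rank bounds in terms of $d$ and the row norms. These bounds exceed $n$ once $\Lambda$ is a large constant.
- **Support-basis upper bounds.** The main theorem of [ABYZ25] gives time $O(n^{1+\alpha}d)$, for some $\alpha<1$, when the entries of $Q$ and $K$ are independent and sub-Gaussian. Their distribution-free theorem loses a factor $\exp(3B^2)$ in the error.
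- **Fixed dimension.** Time $\widetilde O(n^{2-1/d})$ suffices for $d=O(1)$ and $B=\mathrm{poly}(n)$ [GHS+25]. Huang and Chen [HC26] match the best known bounds for maximum inner product. The saving in the exponent tends to zero as $d$ grows.
- **Lower bound.** For each $\gamma>0$ there are constants $a,c,C$ for which time $O(n^{2-\gamma})$ is conditionally impossible at $\epsilon=n^{-a}$, $d=c\log n$, and $B=C\sqrt{\log n}$ [AS23].

The last result is often summarized as saying that $B=\Theta(\sqrt{\log n})$ needs time $n^{2-o(1)}$. However, its constants depend on $\gamma$. This leaves a question open:

> *For which dimensions and scales can worst-case attention be approximated to high accuracy in truly sub-quadratic time?*

### 1.2 Our Results

**Contribution 1: Sub-quadratic attention at every constant load.** Our main theorem needs no distributional assumption and keeps the full accuracy guarantee.

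**Theorem 1.3** (Informal version of Theorem D.4). *For all constants $a,b\ge2$ there is $\gamma>0$ with the following property. If $d\le b\log n$, $\Lambda\le b$, and $\epsilon\ge n^{-a}$, then a randomized algorithm solves approximate attention on every input in time $O(n^{2-\gamma})$, with high probability. Once $d$ exceeds a fixed power of $ab$, one can take*
$$\gamma=\Omega\Big(\frac1{ab\log^5(ab)}\Big),$$
*and this bound also holds when $a$ and $b$ grow with $n$.*

| Dimension $d$ | Low-rank range, $\Lambda=o(1)$ | Theorem 1.3, $\Lambda=O(1)$ |
|---|---|---|
| $\Theta(\log n)$ | $B=o(\sqrt{\log n})$ | $B=O(\sqrt{\log n})$ |
| $\log n/\log\log n$ | $B\le\log^{1/2+o(1)}n$ | $B\le\log^{O(1)}n$ |
| $\sqrt{\log n}$ | $B\le2^{o(\sqrt{\log n})}$ | $B\le2^{O(\sqrt{\log n})}$ |

Low-rank methods stay sub-quadratic for sufficiently small constant loads. To our knowledge, no truly sub-quadratic algorithm was known for arbitrary constant load in any growing dimension. For $d=\Theta(\log n)$ and $B=\mathrm{polylog}(n)$, the theorem still gives time $n^{2-1/\mathrm{poly}(\log\log n)}$. The algorithm extends to causal masks and to the backward pass (Appendix D).

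**Contribution 2: Sub-Gaussian inputs with growing variance.** In the model of [ABYZ25] we obtain the following.

**Theorem 1.4** (Informal version of Theorem E.2). *Let $d=O(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$. Let $Q$ and $K$ have independent sub-Gaussian entries with variance proxies $\sigma_Q^2$ and $\sigma_K^2$. Approximate attention takes time $n^{1+o(1)}$ if $\sigma_Q\sigma_K=o(\log n)$, and time $n^{2-\Omega(1)}$ if $\sigma_Q\sigma_K=O(\log n)$.*

The first claim follows from known low-rank bounds and concentration of the row norms. The second uses Theorem 1.3.

**Contribution 3: The load condition is necessary.** Refutations of the Strong Exponential Time Hypothesis were announced in October 2026, while the weaker Orthogonal Vectors Hypothesis (OVH) remains open (see [Chu26]). We assume only OVH.

**Theorem 1.5** (Informal version of Theorem F.1). *Assume OVH. If $\omega(1)\le d\le O(\log n)$ and $\Lambda=\omega(1)$, then approximate attention has no truly sub-quadratic algorithm, even for $\epsilon=1/3$.*

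These results locate the boundary of truly sub-quadratic time, but they do not determine the best exponent $\gamma$. The constants are very large, and we make no claim of a practical speedup.

**Notation.** Logarithms are in base two, and $\mathbb Z_M:=\mathbb Z/M\mathbb Z$. We write $\circ$ for the entrywise product and $\|\cdot\|_\infty$ for the largest absolute entry. Scalar functions act entrywise on matrices. A factorization $U_1U_2^\top$ has *width* $r$ if its factors have $r$ columns. The failure probability is $\delta\in(0,0.1)$. We use a word RAM with $O(\log n)$-bit words, and inputs are fixed-point numbers with $\mathrm{polylog}(n)$ bits.

**Roadmap.** Section 2 discusses related work and the ideas we borrow. Section 3 outlines the arguments. The appendix contains the proofs.

## 2 Related Work

**Polynomial methods for attention.** Aggarwal and Alman [AA22] determined the degree needed to approximate the exponential function. Their result underlies [AS23]. The support basis of [ABYZ25] separates large entries from small ones and treats the large ones exactly. We borrow this separation, but in our algorithm the large entries form a low-rank factor. Sampling methods such as KDEformer [ZHDK23] depend polynomially on $1/\epsilon$, so they do not reach arbitrary inverse-polynomial error. On the hardness side, [HAP+26] strengthen the lower bound of [AS23] to exclude any nontrivial approximation guarantee. Theorem 1.5 adds the sharp trade-off between $d$ and $B$.

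**Probabilistic polynomials.** Evaluating a random low-degree polynomial on groups of inputs by rectangular matrix multiplication is the method of [Wil14, AWY15]. Alman and Williams [AW15] built such polynomials for symmetric functions by recursive sampling and interpolation. Lemma C.2 adapts their idea to functions of many sums at once.

**Re-encoding inner products.** Chen [Che20] packed Boolean vectors into short integer vectors by recursive Chinese remaindering. Saha, Xu, and Ye [SXY26] removed the resulting $2^{O(\log^*n)}$ loss, using the number field towers behind the disproof of the unit distance conjecture (see [ABG+26]). The idea of using these towers for inner products is theirs, and Part 2 of Lemma B.5 is a variant of their Lemma 3.1. Our algorithm needs the opposite direction, from integers to bits. Analogous encodings over finite fields appear in [CC88, CCXY18].

## 3 Technique Overview

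Section 3.1 explains the obstacle, Section 3.2 describes the algorithm, and Section 3.3 describes the lower bound.

### 3.1 Limitations of Low Rank and Thresholding

Suppose $d=\Theta(\log n)$ and every entry has magnitude about $C\sqrt{\log n}$ for a large constant $C$. Polynomial approximation then gives a factorization of width greater than $n$. Thresholding at $o(\sqrt{\log n})$ marks every entry as large, so it leaves no sparse part.

### 3.2 The Algorithm

**Divide: Round to a coarse grid.** We round $Q$ and $K$ just finely enough that the exponential of the rounding error has low rank. Unusually large coordinates fall into few patterns, so they also contribute low-rank factors. This gives
$$A\approx F\circ(U_1U_2^\top)$$
with small relative error in every entry and with width $n^{0.03}$. Each $F_{i,j}$ is a function of the inner product of two integer vectors. At constant load, these vectors have $O(\log n)$ bits in total.

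**Divide: Turn integers into bits.** Schoolbook multiplication of $w$-bit integers uses $w^2$ products of bits, which is too many when $d=o(\log n)$. Number fields reduce this to $O(w)$. As a result, $F_{i,j}$ becomes a function of the row sums of $\alpha_i\circ\beta_j$, for Boolean matrices $\alpha_i,\beta_j$ with $O(\log n)$ entries.

**Conquer: Make rare errors instead of small errors.** A random polynomial yields a matrix of width $n^{0.01}$ that equals $F$ *exactly* at any given entry, except with probability $n^{-\Omega(1)}$. We sum over groups of $n^{\Omega(1)}$ keys before multiplying the factors. One rectangular matrix product then returns all group sums in sub-quadratic time. Repeating and taking medians removes the errors.

The factor $U_1U_2^\top$ only enlarges the inner dimension of this product. Its width can therefore be far larger than the group size without cancelling the saving.

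### 3.3 The Lower Bound

We run the encoding in reverse and pack a Hamming closest pair instance into $d$ integers of $O(\log n/d)$ bits each. Guessing the inner products of constant-length blocks turns closeness into the vanishing of a sum of squares. For far pairs this sum is $\Omega(d)$, which softmax can detect at constant load.

# Appendix

**Roadmap.** Appendix A collects the results we cite. Appendix B constructs the encodings, and Appendix C gives the matrix–vector algorithm. Appendix D proves the main theorem. Appendix E treats sub-Gaussian inputs, Appendix F proves the lower bound, and Appendix G records two elementary facts.

## A Preliminaries

### A.1 Background: Algorithms

**Lemma A.1** (Taylor approximation). *Let $T_g(t):=\sum_{h=0}^g t^h/h!$, where $g\ge1$, and let $\epsilon\in(0,1)$.*

1. *If $|t|\le g\epsilon^{1/g}/16$, then $|T_g(t)-e^t|\le(\epsilon/4)e^t$.*
2. *A factorization of $E$ of width $m$ yields a factorization of $T_g(E)$ of width $\binom{m+g}{g}$.*

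*Proof.* By the Lagrange remainder formula and $h!\ge(h/e)^h$, the relative error is at most
$$e^{|t|}\frac{|t|^{g+1}}{(g+1)!}\le e^{g/16}(e/16)^{g+1}\epsilon\le\epsilon/4 .$$
For Part 2, expand $T_g(\langle x,y\rangle)$ as in [AS23], with one column for each monomial of degree at most $g$ in $x$. ∎

**Theorem A.2** ([Cop82]; see also [Wil14]). *If $r\le n^{0.1}$, then an $n\times r$ matrix and an $r\times n$ matrix with $W$-bit integer entries can be multiplied in time $n^2\,\mathrm{poly}(W,\log n)$.*

The usual statement counts $n^2\,\mathrm{polylog}(n)$ field operations. The integer version follows by Chinese remaindering.

**Theorem A.3** ([GHS+25]). *For fixed $d$, attention with entries in $[-B,B]$ can be computed to additive error $\epsilon$ in time $\widetilde O(n^{2-1/d}\,\mathrm{polylog}(B/\epsilon))$.*

### A.2 Background: Number Fields and Lattices

The next theorem comes from the Golod–Shafarevich method [HMR21]. See [ABG+26, Proposition 2.3] and [LPZ26, Proposition 4].

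**Theorem A.4.** *There are a prime $p$ and a constant $\Delta\ge1$ such that the following holds for every power of two $t$. Some totally real number field of degree $t$ has discriminant at most $\Delta^t$, and $p$ splits completely in it.*

Let $\mathcal O$ be the ring of integers of such a field, and let $\mathfrak p$ be a prime ideal above $p$. Complete splitting gives, for all $r\ge1$,
$$\mathcal O/\mathfrak p^r\cong\mathbb Z_{p^r},\qquad \mathcal O/p^r\mathcal O\cong\mathbb Z_{p^r}^{\,t}.\tag{1}$$

**Theorem A.5** ([Ban93]). *For every full-rank lattice in $\mathbb R^t$, the Euclidean covering radius times the length of a shortest nonzero dual vector is at most $t/2$.*

### A.3 Background: Hardness

**Definition A.6** (OVH). For every $\gamma>0$ there is $c$ such that no randomized $O(n^{2-\gamma})$-time algorithm decides whether two lists of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, one vector from each list.

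**Theorem A.7** ([Rub18]; see also [CW19]). *Assume OVH. For every $\gamma>0$ there are $c\ge2$ and $\eta>0$ such that no randomized $O(n^{2-\gamma})$-time algorithm solves the following problem. Given two lists of $n$ vectors in $\{0,1\}^{c\log n}$ and an integer $t$, distinguish whether some cross pair has Hamming distance at most $t$, or all cross pairs have distance greater than $(1+\eta)t$.*

## B Repacking Inner Products via Number Fields

Appendix B.1 defines repackings. Appendix B.2 shows that short ones exist, and Appendix B.3 constructs them. Throughout, $\ell\ge2$ is a block length, and $q$ is the least power of $p$ with $q>\ell\Delta^2p^2$. Thus $\ell<q=O(\ell)$.

### B.1 Basic Definitions

**Definition B.1** (Repacking). For finite commutative rings $\mathcal R$ and $\mathcal S$, write $\mathcal R\preceq\mathcal S$ if there are maps $\psi:\mathcal R\to\mathcal S$ and $\chi:\mathcal S\to\mathcal R$ with
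$$\chi\Big(\sum_{l=1}^\ell\psi(x_l)\psi(y_l)\Big)=\sum_{l=1}^\ell x_ly_l\qquad\text{for all }x,y\in\mathcal R^\ell .$$
The maps need not be homomorphisms.

**Fact B.2.**

1. *The relation $\preceq$ is transitive and respects direct products. Also, $\mathcal R\preceq\mathcal R\times\mathcal S$.*
2. *If $M'\ge\ell M^2$, then $\mathbb Z_M\preceq\mathbb Z_{M'}$.*
3. *Given $\psi$, one can decide whether $\chi$ exists, and tabulate it on the sums that occur, by listing the $|\mathcal R|^{2\ell}$ pairs $(x,y)$.*

*Proof.* For Part 1, compose the maps, apply them componentwise, or append a zero. For Part 2, use representatives in $[0,M)$, whose inner products lie in $[0,M')$. For Part 3, check that equal sums in $\mathcal S$ come from equal sums in $\mathcal R$. ∎

### B.2 Existence of Short Repackings

We write $\mathrm{Nm}$ for the absolute norm of an ideal or an element.

**Lemma B.3.** *Let $\mathcal O$ be the ring of integers of a degree-$t$ field from Theorem A.4. If nonzero ideals $\mathfrak a,\mathfrak b$ satisfy $\mathrm{Nm}(\mathfrak b)>(\ell\Delta^2)^t\,\mathrm{Nm}(\mathfrak a)^2$, then $\mathcal O/\mathfrak a\preceq\mathcal O/\mathfrak b$.*

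*Proof.* Embed the field in $\mathbb R^t$ through its real embeddings, so that multiplication is coordinatewise. Put $H:=\Delta\,\mathrm{Nm}(\mathfrak a)^{1/t}$.

The dual lattice of $\mathfrak a$ is the fractional ideal $(\mathfrak a\mathfrak d)^{-1}$, where $\mathfrak d$ is the different. Since $\mathrm{Nm}(\mathfrak d)\le\Delta^t$, every nonzero $z$ in the dual has $\mathrm{Nm}(z)\ge H^{-t}$. The AM–GM inequality gives $\|z\|_2\ge\sqrt t/H$. By Theorem A.5, each class $x\in\mathcal O/\mathfrak a$ has a representative $\hat x\in\mathcal O$ with $\|\hat x\|_2\le\sqrt tH/2$. Define $\psi(x):=\hat x\bmod\mathfrak b$.

Let $\xi$ and $\xi'$ be two sums of the form $\sum_{l=1}^\ell\hat x_l\hat y_l$. We have
$$\mathrm{Nm}(\xi-\xi')\le\big(\|\xi-\xi'\|_1/t\big)^t\le(\ell H^2/2)^t<\mathrm{Nm}(\mathfrak b),$$
where the first step is AM–GM, the second uses $\|\hat x\hat y\|_1\le\|\hat x\|_2\|\hat y\|_2$, and the third is the hypothesis.

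Every nonzero element of $\mathfrak b$ has norm at least $\mathrm{Nm}(\mathfrak b)$. Hence $\xi\equiv\xi'\pmod{\mathfrak b}$ forces $\xi=\xi'$. So $\xi\bmod\mathfrak b$ determines $\xi\bmod\mathfrak a$, which defines $\chi$. ∎

**Lemma B.4.** *Let $M\ge2$ and $w\ge1$.*

1. *$\mathbb Z_M\preceq\mathbb Z_q^t$, where $t=O(\log(\ell M))$ is the least power of two with $p^t\ge\ell M^2$.*
2. *$\mathbb Z_q^w\preceq\mathbb Z_{q^{6w}}$.*

*Proof.* **Proof of Part 1.** In the field of degree $t$,
$$\mathbb Z_M\preceq\mathbb Z_{p^t}\cong\mathcal O/\mathfrak p^t\preceq\mathcal O/q\mathcal O\cong\mathbb Z_q^t .$$
The first step is Fact B.2, and the isomorphisms are Eq. (1). The third step is Lemma B.3, since $q^t>(\ell\Delta^2)^tp^{2t}$.

**Proof of Part 2.** Take a field of degree $t\in[w,2w)$, and define $r$ by $p^r=q^{6w}$. Then $p^r\ge q^{3t}>(\ell\Delta^2)^tq^{2t}$, so
$$\mathbb Z_q^w\preceq\mathbb Z_q^t\cong\mathcal O/q\mathcal O\preceq\mathcal O/\mathfrak p^r\cong\mathbb Z_{q^{6w}}.\qquad∎$$

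### B.3 Efficient Construction

The algorithm never computes in a number field. Two rounds of Chinese remaindering make the rings small enough for exhaustive search.

**Lemma B.5.** *The following repackings can be tabulated deterministically. The constants in the bounds on $t$ and $\log M$ are absolute.*

1. *Given $M\ge2$: a repacking $\mathbb Z_M\preceq\mathbb Z_q^t$ with $t=O(\log(\ell M))$, in time $(2^\ell M)^{O(\ell)}$.*
2. *Given $w\ge1$: a repacking $\mathbb Z_q^w\preceq\mathbb Z_M$ with $\log M=O(w\log\ell)$, in time $2^{O_\ell(w)}$.*

*Proof.* **Proof of Part 1.** Take consecutive primes $\pi>\ell$ until their product first reaches $\ell M^2$. By Chebyshev's estimates, each of them is $O(\ell+\log M)$. Fact B.2 and the Chinese remainder theorem give
$$\mathbb Z_M\preceq\prod_\pi\mathbb Z_\pi,\qquad\sum_\pi\log(\ell\pi)\le2\sum_\pi\log\pi=O(\log(\ell M)).$$

Apply the same step to each factor $\mathbb Z_\pi$. We obtain a product of rings $\mathbb Z_{\pi'}$ with $\ell<\pi'=O(\ell+\log\log M)$ and $\sum\log(\ell\pi')=O(\log(\ell M))$.

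For each $\pi'$, search all maps for the repacking promised by Part 1 of Lemma B.4. There are $2^{O(\pi'\log^2\pi')}$ candidates, and each is tested in time $(\pi')^{O(\ell)}$. One search thus costs $2^{O(\pi'^2)}=2^{O(\ell^2+\log M)}$. Compose the maps, and tabulate $\chi$ by Part 3 of Fact B.2.

**Proof of Part 2.** Let $w':=\lceil\log(w+1)\rceil\le w$. Suppose we have $\mathbb Z_q^{w'}\preceq\mathbb Z_{M'}$ with $\log M'=O(w'\log\ell)$. Let $M$ be the product of the first $\lceil w/w'\rceil$ primes that are at least $\ell M'^2$. By Fact B.2 and the Chinese remainder theorem,
$$\mathbb Z_q^w\preceq\mathbb Z_{M'}^{\lceil w/w'\rceil}\preceq\mathbb Z_M .$$
Each of these primes is at most $(\ell M'w)^{O(1)}$, so it has $O(w'\log\ell)$ bits. Hence $\log M=O(w\log\ell)$.

Using this reduction twice leaves the length $w''=\lceil\log(w'+1)\rceil$. For that length, Part 2 of Lemma B.4 guarantees a repacking among $q^{6w''q^{w''}}$ candidate maps. For fixed $\ell$, the exponent is polylogarithmic in $w$. The search and the final table therefore take time $2^{O_\ell(w)}$. ∎

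**Lemma B.6** (Boolean encoding). *Let $d\ge\ell$ and $N\ge1$, and let $\mathcal X:=\{x\in\mathbb Z^d:\|x\|_\infty<N\}$. There are maps $\alpha,\beta:\mathcal X\to\{0,1\}^{J\times\ell}$ and $\Psi:\mathbb Z^J\to\mathbb Z$, with $J\ell=O(d\log(\ell N)\log^2\ell)$, such that*
$$\langle x,y\rangle=\Psi\big((\alpha(x)\circ\beta(y))\mathbf 1_\ell\big)\qquad\text{for all }x,y\in\mathcal X .$$
*After preprocessing in time $(2^\ell N)^{O(\ell)}$, all three maps can be evaluated in polynomial time.*

*Proof.* Pad with zeros and cut the coordinates into $\lceil d/\ell\rceil$ blocks of length $\ell$. The inner product on a block is determined by its residue modulo $M:=2\ell N^2$. Take $\psi:\mathbb Z_M\to\mathbb Z_q^t$ from Lemma B.5.

Create one row for each block, each $h\in[t]$, and each pair of bit positions $0\le s,s'<\lceil\log q\rceil$. This gives the stated bound on $J\ell$. Write $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ for the coordinates in the block. In this row, entry $l$ of $\alpha(x)$ is bit $s$ of $\psi(x_l)_h$, and entry $l$ of $\beta(y)$ is bit $s'$ of $\psi(y_l)_h$.

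Adding the row sums with weights $2^{s+s'}$ recovers $\sum_l\psi(x_l)_h\psi(y_l)_h$ for each $h$. The map $\chi$ then recovers the inner product on the block. Let $\Psi$ add these values over all blocks, and let it return $0$ if a table lookup fails. ∎

## C Matrix–Vector Products via Probabilistic Polynomials

Appendix C.1 proves an interpolation lemma. Appendix C.2 builds the random polynomial, and Appendix C.3 turns it into an algorithm.

### C.1 Interpolation on a Ball

**Lemma C.1.** *Let $\mathcal B:=\{u\in\mathbb Z^m:\|u\|_1\le G\}$ for an integer $G\ge1$, and let $f:\mathcal B\to\mathbb Z$ have $W$-bit values. Some polynomial of degree at most $2G$ is integer-valued on $\mathbb Z^m$ and agrees with $f$ on $\mathcal B$. It can be computed, as a sum of $|\mathcal B|$ products of linear factors, in time $|\mathcal B|^2\,\mathrm{poly}(m,G,W)$.*

*Proof.* List the integers as $0,1,-1,2,-2,\dots$. Let $\iota(v)\le2|v|$ be the number of integers listed before $v$. For $u\in\mathcal B$, define the Newton polynomial
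$$\nu_u(\xi):=\prod_{j=1}^m\ \prod_{v:\,\iota(v)<\iota(u_j)}\frac{\xi_j-v}{u_j-v}.$$
Its degree is $\sum_j\iota(u_j)\le2G$. The integers listed before $u_j$ form an interval adjacent to $u_j$. Each inner product in this formula is therefore a binomial coefficient up to sign, so $\nu_u$ is integer-valued.

We have $\nu_u(u)=1$. If $\nu_u(u')\ne0$, then $\iota(u'_j)\ge\iota(u_j)$ for all $j$, so either $u'=u$ or $\deg\nu_{u'}>\deg\nu_u$. Thus $\sum_uc_u\nu_u$ interpolates $f$ when we set, in order of increasing degree,
$$c_{u'}:=f(u')-\sum_{u:\ \deg\nu_u<\deg\nu_{u'}}c_u\,\nu_u(u').$$
These coefficients are integers. Since $|\nu_u(u')|\le(2G)^{2G}$, each of the $2G$ degree levels adds $O(\log|\mathcal B|+G\log(2G))$ bits to them. ∎

### C.2 A Random Polynomial for Functions of Row Sums

**Lemma C.2.** *Let $\ell=2^h$ and $m=J\ell$, and let $k\ge J$ be an integer. Put $G:=\lfloor12\sqrt{mk}\rfloor$ and $r:=\binom{2m+2G}{2G}$. Let $\Phi:\mathbb Z^J\to\mathbb Z$ have $W$-bit values. One can sample a multilinear integer polynomial $\Pi$ of degree at most $2G$ such that, for each $z\in\{0,1\}^{J\times\ell}$,*
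$$\Pr[\Pi(z)\ne\Phi(z\mathbf 1_\ell)]\le2^{-k}.$$
*It has at most $r$ monomials, with coefficients of $\mathrm{poly}(m,G,W)$ bits. Sampling takes $r$ evaluations of $\Phi$ and time $r^2\,\mathrm{poly}(m,G,W)$.*

*Proof.* **Proof of correctness.** Start with all positions alive. In each round $t=1,\dots,h$, pair up the live positions within each row. From each pair, independently, keep one position chosen uniformly at random.

Let $\zeta_t\in\mathbb Z^J$ be the row sums of $z$ over the positions alive after round $t$. Put $\xi_t:=\zeta_{t-1}-2\zeta_t$ and $\xi:=(\xi_1,\dots,\xi_h,\zeta_h)$. The vector $\xi$ is linear in $z$ and has $J(h+1)\le m$ coordinates. Telescoping gives
$$z\mathbf 1_\ell=\zeta_0=\sum_{t=1}^h2^{t-1}\xi_t+2^h\zeta_h=:\mathcal L(\xi).$$

Fix $e\in\{-1,1\}^J$ and condition on the rounds before $t$. Then $\langle e,\xi_t\rangle$ is a sum of $m/2^t$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality and a union bound over $e$ give
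$$\Pr\Big[\|\xi_t\|_1>\sqrt{6mkt/2^t}\Big]\le2^J\exp(-3kt)\le4^{-kt}.$$
These probabilities sum to at most $2^{-k}$. If none of the events occurs, then
$$\|\xi\|_1\le J+\sqrt{6mk}\sum_{t\ge1}\sqrt{t/2^t}\le12\sqrt{mk},$$
where the last step uses $J\le\sqrt{mk}$ and $\sum_{t\ge1}\sqrt{t/2^t}<4.47$.

Interpolate $\Phi(\mathcal L(\cdot))$ on the ball of radius $G$ by Lemma C.1. Substitute the linear forms $\xi$, and let $\Pi$ be the multilinear polynomial with the same values on Boolean inputs. It is correct whenever $\|\xi\|_1\le G$.

**Proof of the running time.** By Fact G.1, both the ball and the set of multilinear monomials of degree at most $2G$ have at most $r$ elements. For a set $I$ of positions, the coefficient of $\prod_{i\in I}z_i$ is $\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\Pi(\mathbf 1_{I'})$. So the coefficients are integers, and at most $r$ evaluations of the interpolant determine all of them. ∎

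### C.3 The Matrix–Vector Algorithm

**Lemma C.3.** *Let $\ell$ be a power of two, let $\lambda\ge2$, and let $k$ be an integer such that*
$$J\ell\le\lambda\log n,\qquad\max\{J,2\}\le k\le\frac{\log n}{10^{10}\lambda\log^2\lambda}.$$
*Given $\alpha_i,\beta_j\in\{0,1\}^{J\times\ell}$ for $i,j\in[n]$, put $F_{i,j}:=\Phi((\alpha_i\circ\beta_j)\mathbf 1_\ell)$. Let $U_1U_2^\top$ have width at most $n^{0.03}$, and let $v$ be a vector. Assume that the values of $\Phi$ and the entries of $U_1,U_2,v$ are $W$-bit integers, and that $\Phi$ can be evaluated in time $\mathrm{poly}(W,\log n)$.*

*Then $(F\circ U_1U_2^\top)v$ can be computed exactly, with probability $1-\delta$, in time*
$$n^22^{-k}\,\mathrm{poly}(W,\log n)\log(1/\delta).$$
*The same holds for the lower or upper triangular part of $F\circ U_1U_2^\top$.*

*Proof.* **Proof of correctness.** Sample $\Pi=\sum_Ic_I\prod_{l\in I}z_l$ from Lemma C.2. Its degree is at most
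$$2G\le24\sqrt{\lambda k\log n}\le\frac{\log n}{2000\log(2\lambda)},$$
so Fact G.1 gives $r\le n^{0.01}$. The matrix
$$F'_{i,j}:=\Pi(\alpha_i\circ\beta_j)=\sum_I\Big(c_I\prod_{l\in I}(\alpha_i)_l\Big)\Big(\prod_{l\in I}(\beta_j)_l\Big)$$
has a factorization of width at most $r$. By Fact G.2, $F'\circ U_1U_2^\top=R_1R_2^\top$ with width at most $n^{0.04}$.

Cut $[n]$ into $n':=\lceil n/s\rceil$ intervals of length at most $s:=2^{k-2}$. Let $R_3$ have one row $\sum_{j\in\Gamma}v_j(R_2)_{j,*}$ for each interval $\Gamma$. Then
$$(R_1R_3^\top)_{i,\Gamma}=\sum_{j\in\Gamma}F'_{i,j}\,(U_1U_2^\top)_{i,j}\,v_j .$$
For fixed $(i,\Gamma)$, we have $F'_{i,j}=F_{i,j}$ for all $j\in\Gamma$ with probability at least $1-s2^{-k}=3/4$.

Repeat $O(\log(n/\delta))$ times and take entrywise medians. By Hoeffding's inequality and a union bound, all interval sums are exact with probability $1-\delta$. Adding them over $\Gamma$ gives the answer. For a triangular part, add only the intervals on the required side of $i$, and evaluate the interval containing $i$ directly.

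**Proof of the running time.** The hypotheses imply $J\ell\le\log^2n$ and $s\le n^{0.01}$. In particular, $n^{0.04}\le(n')^{0.1}$. Cut $R_1$ into $s$ blocks of at most $n'$ rows and apply Theorem A.2 to each. Up to a factor $\mathrm{poly}(W,\log n)$, this costs $s(n')^2=O(n^2/s)$ per repetition, as do the medians and sums. Building the factors and evaluating the boundary intervals cost $n^{1.04}$, up to the same factor. ∎

## D Attention Optimization Without Distributional Assumptions

Appendix D.1 fixes the parameters, and Appendix D.2 decomposes the attention matrix. Appendix D.3 multiplies by its approximation. Appendices D.4 and D.5 give the forward and backward passes.

### D.1 A Basic Definition

**Definition D.1.** Let $C_0$ be a sufficiently large absolute constant. Let $a,b\ge2$, possibly depending on $n$, and put $\kappa:=ab$. An instance of scale $B$ is *$(a,b)$-admissible* if
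$$\kappa^{C_0}\le d\le b\log n,\qquad\Lambda\le b,\qquad n^{-a}\le\epsilon\le0.1 .$$

Every admissible instance satisfies
$$\log n\ge\kappa^{C_0-1},\qquad B^2\le n^{b/d}\log n.\tag{2}$$
Implied constants below do not depend on $C_0$. We write $W$ for a bit length of the form $O(B^2)+\mathrm{polylog}(n)$.

### D.2 Decomposition of the Attention Matrix

**Lemma D.2.** *For an admissible instance, there is a matrix*
$$\widetilde A=\phi\big(X^{(s)}(Y^{(s)})^\top\big)\circ(U_1U_2^\top)$$
*with the following properties.*

1. *$|\widetilde A_{i,j}-A_{i,j}|\le(\epsilon/4)A_{i,j}$ for all $i,j$, and $U_1U_2^\top$ has width at most $n^{0.03}$.*
2. *The matrices $X^{(s)},Y^{(s)}\in\mathbb Z^{n\times d}$ have entries in $(-N,N)$, where $d\log N=O(\kappa\log\kappa)\log n$.*
3. *The values of $\phi$ and the entries of $U_1,U_2$ are $W$-bit integers over a common $W$-bit denominator. The four matrices are computed deterministically in time $n^{1.03}\,\mathrm{poly}(W)$, and $\phi$ is evaluated in time $\mathrm{poly}(W)$.*

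*Proof.* Set $\epsilon_0:=\epsilon/4$ and
$$g:=\Big\lfloor\frac{\log n}{2000\log(2b)}\Big\rfloor,\qquad\rho:=\frac{g\,\epsilon_0^{1/g}}{16},\qquad N_0:=\Big\lceil\frac{2B^2}{\rho}\Big\rceil,\qquad N:=\Big\lceil\frac dg\Big\rceil N_0 .$$
By Eq. (2), $g\ge1$. By Fact G.1, $\binom{2d+g}g\le n^{0.01}$.

**Proof of Part 1.** Let $\mathrm{trunc}$ denote rounding toward zero. Put $X:=\mathrm{trunc}(N_0Q/B)$ and $Y:=\mathrm{trunc}(N_0K/B)$. Their rows have Euclidean norm at most $N_0\sqrt d$. With $\overline Q:=BX/N_0$, $\overline K:=BY/N_0$, and $\tau:=B^2/(dN_0^2)$, we have
$$QK^\top/d=\tau XY^\top+E,\qquad E:=\big((Q-\overline Q)K^\top+\overline Q(K-\overline K)^\top\big)/d .$$
The rows of $Q-\overline Q$ and $K-\overline K$ have norm at most $B\sqrt d/N_0$. Cauchy–Schwarz gives $\|E\|_\infty\le2B^2/N_0\le\rho$. Since $E$ has width $2d$, Lemma A.1 shows that $T_g(E)$ has width at most $n^{0.01}$ and approximates $\exp(E)$ with relative error $\epsilon_0/4$.

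Next put $X^{(L)}:=N\,\mathrm{trunc}(X/N)$ and $X^{(s)}:=X-X^{(L)}$, and split $Y$ in the same way. Then
$$XY^\top=\underbrace{X^{(s)}(Y^{(s)})^\top}_{Z_0}+\underbrace{X^{(L)}Y^\top}_{Z_1}+\underbrace{X^{(s)}(Y^{(L)})^\top}_{Z_2}.$$
Each row of $X^{(L)}/N$ is an integer vector of 1-norm at most $dN_0/N\le g$. By Fact G.1, $X^{(L)}$ has at most $n^{0.01}$ distinct rows, and hence so does $Z_1$. Likewise, $Z_2$ has at most $n^{0.01}$ distinct columns.

Splitting does not increase the absolute value of any entry, so $Z_0,Z_1,Z_2$ have entries of absolute value at most $dN_0^2$. For integers $z$ in this range, let $\phi(z)$ be a fixed-point approximation of $e^{\tau z}$ with relative error $\epsilon_0/8$. Set $\phi(z):=0$ elsewhere. Define
$$U_1U_2^\top:=\phi(Z_1)\circ\phi(Z_2)\circ T_g(E),$$
which has width at most $n^{0.03}$ by Fact G.2. Since
$$A=\exp(\tau Z_0)\circ\exp(\tau Z_1)\circ\exp(\tau Z_2)\circ\exp(E),$$
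each ratio $\widetilde A_{i,j}/A_{i,j}$ lies between $1-5\epsilon_0/8$ and $\exp(5\epsilon_0/8)\le1+\epsilon_0$.

**Proof of Part 2.** The entries lie in $(-N,N)$ by construction. We have $(\log n)/g=O(\log b)$. Hence $d/g=O(b\log b)$ and $\epsilon_0^{-1/g}=b^{O(a)}$, which gives $N\le(1+B^2/\log n)\,b^{O(a)}$. Therefore
$$d\log N\le\Lambda\log n+O(ad\log b)=O(\kappa\log\kappa)\log n .$$

**Proof of Part 3.** On the range used for $\phi$, we have $|\tau z|\le B^2$. So $O(B^2+\log(1/\epsilon))$ bits on each side of the binary point suffice. The factors of $T_g(E)$ have $\mathrm{polylog}(n)$ bits over a common denominator. We find the distinct rows of $X^{(L)}$ and $Y^{(L)}$ by sorting. Each of the $O(n^{1.03})$ entries of the factors then takes time $\mathrm{poly}(W)$. ∎

### D.3 Multiplying by the Softmax Matrix

**Lemma D.3.** *For an admissible instance, let $S:=D^{-1}A$. There is a matrix $\widetilde S$ with $|\widetilde S_{i,j}-S_{i,j}|\le\epsilon S_{i,j}$ for all $i,j$, and with the following property. Any $\mathrm{polylog}(n)$ products of $\widetilde S$ or $\widetilde S^\top$ with $O(W)$-bit fixed-point vectors can be computed exactly, with probability $1-\delta$, in time*
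$$O(n^{2-\gamma}\log(1/\delta)),\qquad\gamma=\Omega\big(1/(\kappa\log^5\kappa)\big).$$
*The same holds for causal attention, where $A$ is replaced by its lower triangular part before normalizing.*

*Proof.* **Choice of parameters.** Let $\ell$ be the power of two in $[\kappa^{C_1},2\kappa^{C_1})$, for a constant $C_1\ge1$ chosen below. Apply Lemma B.6 to the rows of $X^{(s)}$ and $Y^{(s)}$. By Part 2 of Lemma D.2, there is an absolute constant $C_2$ such that
$$J\ell\le\lambda\log n,\qquad\lambda:=C_2C_1^3\,\kappa\log^3\kappa .$$
Fix $C_1$ so large that $\ell\ge2\cdot10^{10}\lambda^2\log^2\lambda$ for all $\kappa\ge4$. Put
$$k:=\Big\lfloor\frac{\log n}{10^{10}\lambda\log^2\lambda}\Big\rfloor .$$
When $C_0$ is large enough, we have $\ell\le d$, and Eq. (2) gives $k\ge2$. Then $J\le\lambda(\log n)/\ell\le k$, and $k=\Omega(\log n/(\kappa\log^5\kappa))$.

**Proof of correctness.** After clearing denominators, Lemma C.3 applies with $\Phi(\cdot):=\phi(\Psi(\cdot))$ and multiplies by $\widetilde A$. Exchanging the roles of the two sides multiplies by $\widetilde A^\top$.

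Compute $\widetilde A\mathbf 1_n$, whose entries approximate the $D_{i,i}$ with relative error $\epsilon/4$. Round their reciprocals to $O(W)$-bit fixed-point numbers $w_i$, with a further relative error of $\epsilon/4$. Set $\widetilde S:=\mathrm{diag}(w)\widetilde A$. Then
$$1-\epsilon\le\frac{(1-\epsilon/4)^2}{1+\epsilon/4}\le\frac{\widetilde S_{i,j}}{S_{i,j}}\le\frac{(1+\epsilon/4)^2}{1-\epsilon/4}\le1+\epsilon .$$
Run each product with failure probability $\delta/\mathrm{polylog}(n)$. For causal attention, use the triangular version of Lemma C.3.

**Proof of the running time.** The preprocessing in Lemma B.6 takes time $2^{O(\ell^2+\ell\log N)}$. Here $\ell<2\kappa^{C_1}$ and $\log N=O(\kappa^{2-C_0})\log n$. By Eq. (2), this time is at most $n$ for large $C_0$.

All remaining work takes time $n^22^{-k}\,\mathrm{poly}(W,\log n)\log(1/\delta)$. We have
$$\mathrm{poly}(W,\log n)\le n^{O(b/d)}\,\mathrm{polylog}(n)=O\big(n^{O(b/d)+1/\sqrt{\log n}}\big)=O(2^{k/2}).$$
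The first step uses Eq. (2). The last step holds for large $C_0$, because $b/d$ and $1/\sqrt{\log n}$ are both at most $\kappa^{-(C_0-1)/2}$. Take $\gamma:=k/(2\log n)$. ∎

### D.4 Main Result

**Theorem D.4** (Formal version of Theorem 1.3). *In each of the following cases, approximate attention can be solved on every input, with probability $1-\delta$, in time $O(n^{2-\gamma}\log(1/\delta))$.*

1. *The instance is $(a,b)$-admissible. Here $\gamma=\Omega(1/(ab\log^5(ab)))$, and a causal mask is allowed.*
2. *The numbers $a,b\ge2$ are constants, $1\le d\le b\log n$, $\Lambda\le b$, and $\epsilon\ge n^{-a}$. Here $\gamma=(ab)^{-O(1)}$.*

*Proof.* **Proof of Part 1.** Output $P:=\widetilde SV$, which takes $d$ products from Lemma D.3. For every entry,
$$|P_{i,l}-(SV)_{i,l}|\le\sum_{j=1}^n\epsilon S_{i,j}\|V\|_\infty=\epsilon\|V\|_\infty,$$
where the first step uses the entrywise bound on $\widetilde S$ and the second uses $S\mathbf 1_n=\mathbf 1_n$.

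**Proof of Part 2.** We may assume $\epsilon\le0.1$. If $d\ge(ab)^{C_0}$, use Part 1. Otherwise $d$ is bounded by a constant, and Theorem A.3 applies after rescaling $Q$ and $V$. ∎

### D.5 Generalization to the Backward Pass

A reduction from gradients to attention appears in [GHS+25]. Lemma D.3 allows a short direct argument.

**Corollary D.5.** *Let the instance be $(a+3,b)$-admissible with $\epsilon\ge n^{-a}$. Let $H\in\mathbb R^{n\times d}$, and suppose $\|H\|_\infty,\|V\|_\infty\le1$. The gradients of $\langle H,SV\rangle$ with respect to $Q,K,V$ can be computed to entrywise error $\epsilon$, within the time and probability bounds of Part 1 of Theorem D.4.*

*Proof.* Put $\mu_i:=\langle H_{i,*},(SV)_{i,*}\rangle$ and $Z:=S\circ(HV^\top-\mu\mathbf 1_n^\top)$. The three gradients are $ZK/d$, $Z^\top Q/d$, and $S^\top H$.

Replace $S$ throughout by $\widetilde S$ at accuracy $\epsilon':=\epsilon/(4n^2)$. The matrix $HV^\top-\mu\mathbf 1_n^\top$ has width $d+1$, so $O(d^2)$ products from Lemma D.3 suffice.

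Each $\mu_i$ changes by at most $\epsilon'd$, and so each $Z_{i,j}$ changes by at most $4\epsilon'dS_{i,j}$. By Eq. (2), the entries of $Q$ and $K$ are at most $B\sqrt d\le n$ in absolute value. Every gradient entry therefore changes by at most $4\epsilon'n^2=\epsilon$. ∎

## E Attention Optimization for Sub-Gaussian Inputs

Following [ABYZ25], we say that $x$ has variance proxy $\sigma^2$ if $\Pr[|x|\ge t]\le2\exp(-t^2/\sigma^2)$ for all $t\ge0$. The entries need not be centered or identically distributed.

### E.1 The Number of Long Rows

**Lemma E.1.** *Let an $n\times d$ matrix have independent entries with variance proxy $\sigma^2$. Call a row long if its squared norm exceeds $2\sigma^2(d\ln3+\ln n)$. With probability $1-\delta$, there are $O(\log(1/\delta))$ long rows.*

*Proof.* Each entry $x$ satisfies $\mathbb E[\exp(x^2/(2\sigma^2))]\le1+\int_1^\infty2s^{-2}\,\mathrm ds=3$. By independence and Markov's inequality, a row is long with probability at most $1/n$. So there are at least $h$ long rows with probability at most $\binom nhn^{-h}\le1/h!$. ∎

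### E.2 Main Result

**Theorem E.2** (Formal version of Theorem 1.4). *Let $d=O(\log n)$ and $n^{-a}\le\epsilon\le0.1$ for a constant $a$. Let $Q$ and $K$ each have independent entries, with variance proxies $\sigma_Q^2$ and $\sigma_K^2$, and let $V$ be arbitrary. Put*
$$\Lambda_\sigma:=\frac d{\log n}\log\Big(1+\frac{\sigma_Q\sigma_K}d\Big)=O\Big(\frac{\sigma_Q\sigma_K}{\log n}\Big).$$
*With probability $1-\delta$, approximate attention can be solved*

1. *in time $n^{1+o(1)}\log(1/\delta)$ if $\Lambda_\sigma=o(1)$;*
2. *in time $n^{2-\Omega(1)}\log(1/\delta)$ if $\Lambda_\sigma=O(1)$.*

*Proof.* If every entry of $A$ is approximated with relative error $\epsilon/4$, then every normalized entry has relative error below $0.6\epsilon$. It therefore suffices to multiply such an approximation by $V$ and by $\mathbf 1_n$.

Evaluate the rows and columns of $A$ that belong to long queries or long keys directly, in floating point with $O(\log n)$-bit significands. By Lemma E.1, this takes time $n\,\mathrm{polylog}(n)\log(1/\delta)$. For the remaining block, replace the long queries and keys by zero, and give those keys weight zero in the products.

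Multiply $Q$ and divide $K$ by a power of two close to $\sqrt{\sigma_K/\sigma_Q}$. This preserves $QK^\top$ and gives scale $B$ with $B^2=O(\sigma_Q\sigma_K\log n/d)$. Hence $\Lambda=O(\Lambda_\sigma)$.

**Proof of Part 1.** Since $\|QK^\top/d\|_\infty\le B^2$, we can apply Lemma A.1 directly. There are two cases.

- If $B^2\le\sqrt\Lambda\log n$, then $g=\lceil\theta\log n\rceil$ suffices for any fixed $\theta>0$ and all large $n$. So we may take $g=o(\log n)$, and $\binom{d+g}g=n^{o(1)}$.
- Otherwise $d\le\sqrt\Lambda\log n$, because $\log(1+x)\ge x$ on $[0,1]$. Then $g=\lceil a\log n+32B^2\rceil$ suffices, and
$$\log\binom{d+g}d\le d\log\big(e(1+g/d)\big)\le\Lambda\log n+d\log\big(O((\log n)/d)\big)=o(\log n).$$

In both cases the width is $n^{o(1)}$, which gives the running time.

**Proof of Part 2.** Choose a constant $b$ with $d\le b\log n$ and $\Lambda\le b$. If the instance is admissible, multiply by $\widetilde A$ as in the proof of Lemma D.3. Otherwise $d$ is bounded, and Theorem A.3 applies to the original input. ∎

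A fixed matrix with entries in $[-B,B]$ has independent entries with variance proxy $B^2/\ln2$. So for $d=\Theta(\log n)$, Theorem F.1 below shows under OVH that the condition $\sigma_Q\sigma_K=O(\log n)$ cannot be relaxed in this model.

## F Hardness at Unbounded Load

The proof combines Lemma B.5 with three known devices. These are the use of Hamming closest pair as the hard problem [AA22, AS23], the enumeration of block inner products [CW19], and squaring to turn equality into maximization [Wil18].

**Theorem F.1** (Formal version of Theorem 1.5). *Assume OVH. Let $d=d(n)$ be computable in time $O(n)$, with $d\to\infty$ and $d=O(\log n)$. Let $B=B(n)$ be such that $\Lambda\to\infty$. For every $\gamma>0$, no randomized $O(n^{2-\gamma})$-time algorithm solves approximate attention with $\epsilon=1/3$. This holds even when $\|Q\|_\infty,\|K\|_\infty\le B$ and $V\in\{0,1\}^{n\times d}$.*

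*Proof.* Suppose such an algorithm exists, where we may assume $\gamma<1/2$. Take $c$ and $\eta$ from Theorem A.7 for the saving $\gamma/3$. Consider an instance with $n-1$ vectors per list, dimension at most $c\log n$, and threshold $t$.

If $t\le\log n/(2000\log c)$, then Hamming balls of radius $t$ have at most $n^{0.01}$ points, by Fact G.1. Listing them solves the instance in time $n^{1.01+o(1)}$. So assume $t$ is larger. Then $\eta t\ge\eta'\log n$ for a constant $\eta'>0$.

**Packing the vectors.** Replace each $u$ in the first list by $(u,\mathbf 1-u)$, and each $u$ in the second list by $(\mathbf 1-u,u)$. Inner products now equal the original distances. For a constant $\ell$ chosen below, put
$$J:=\Big\lfloor\frac d{(\ell+1)^2}\Big\rfloor,\qquad w:=\Big\lceil\frac{2c\log n}{J\ell}\Big\rceil=\Theta\Big(\frac{\log n}d\Big).$$
Pad each vector with zeros and cut it into $J$ blocks. Each block consists of $\ell$ strings in $\{0,1\}^w\subseteq\mathbb Z_q^w$.

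Apply Part 2 of Lemma B.5 to each string, using representatives in $[0,M)$. Building the tables takes time $2^{O_\ell(w)}=n^{o(1)}$. We obtain integer vectors $x_i^h,y_j^h\in[0,M)^\ell$ for $h\in[J]$.

Since $q>\ell$, no coordinate of a sum of $\ell$ Boolean products wraps around modulo $q$. Hence $\chi$ yields a table $f$, with values in $[0,\ell w]$, such that the distance of the pair $(i,j)$ is $\sum_{h=1}^Jf(\langle x_i^h,y_j^h\rangle)$.

**Guessing the block inner products.** List all integer vectors $z\in[0,\ell M^2)^J$ with $\sum_hf(z_h)\le t$. Since $Jw\le(2c\log n+d)/\ell$, the number of candidates is
$$(\ell M^2)^J=2^{O(Jw\log\ell)}=n^{O((\log\ell)/\ell)},$$
with constants independent of $\ell$. Fix $\ell$ so that this is at most $n^{\gamma/2}$. For each listed $z$, put
$$E_{i,j}:=\sum_{h=1}^J\big(\langle x_i^h,y_j^h\rangle-z_h\big)^2 .$$

If a close pair exists, then $E_{i,j}=0$ for some $z,i,j$. If all pairs are far, then for all $z,i,j$ at least $\eta'\log n/(\ell w)=\Theta(d)$ terms are nonzero, because one block changes the sum of $f$ by at most $\ell w$. Choose $\theta=\Theta(d)$, no larger than this count, such that $\theta/J$ is an integer power of two. In the far case, every $E_{i,j}$ is at least $\theta$.

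**Building the attention instance.** In block $h$, give query $i$ the vector $(x_i^h,z_h)^{\otimes2}$ with $\theta/(2J)$ subtracted from its last coordinate. Give key $j$ the vector $-(y_j^h,-1)^{\otimes2}$. The concatenated vectors have $J(\ell+1)^2\le d$ coordinates, and their inner product is $\theta/2-E_{i,j}$.

Pad to dimension $d$, and multiply all queries and keys by $\lceil\sqrt{6d\ln n/\theta}\,\rceil=O(\sqrt{\log n})$. Then $A_{i,j}\ge n^3$ when $E_{i,j}=0$, and $A_{i,j}\le n^{-3}$ when $E_{i,j}\ge\theta$.

Give these $n-1$ keys the value $\mathbf 1_d$, and add one token whose query, key, and value are zero. For $i<n$, the entries of output row $i$ are at least $1-n^{-3}$ if some $E_{i,j}=0$. They are at most $n^{-2}$ if all $E_{i,j}\ge\theta$. Error $1/3$ separates these cases.

**Entry size and running time.** Since $(\log n)/d=\Omega(1)$, the square of every entry of $Q$ and $K$ is at most
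$$O(\ell^4M^8\log n)=2^{O((\log n)/d)}\log n .$$
By Definition 1.2, $B^2=(2^{\Lambda(\log n)/d}-1)\log n$. This is larger for all large $n$, because $\Lambda\to\infty$.

Run the assumed algorithm $O(\log n)$ times for each $z$ and take majority votes. The total time is $n^{2-\gamma/2+o(1)}=O(n^{2-\gamma/3})$, which contradicts Theorem A.7. ∎

## G More Facts

**Fact G.1.** *Let $m,g\ge0$ be integers.*

1. *An $m$-element set has at most $\binom{m+g}g$ subsets of size at most $g$. At most $\binom{2m+g}g$ vectors in $\mathbb Z^m$ have 1-norm at most $g$.*
2. *If $\lambda\ge2$, $m\le\lambda\log n$, and $g\le\log n/(2000\log\lambda)$, then $\binom{m+g}g\le n^{0.01}$.*

*Proof.* **Proof of Part 1.** Exactly $\binom{m+g}g$ nonnegative integer vectors of length $m$ have sum at most $g$. This bounds the number of subsets. For signed vectors, record the positive and negative parts separately.

**Proof of Part 2.** The case $g=0$ is trivial. Otherwise $\log\binom{m+g}g\le g\log(e(1+m/g))$, and the right side increases with both $g$ and $m$. At their upper limits it is at most
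$$\frac{\log n}{2000\log\lambda}\cdot\log(2001e\lambda^2)\le\frac{15}{2000}\log n.\qquad∎$$

**Fact G.2.** *A matrix with at most $r$ distinct rows, or at most $r$ distinct columns, has a factorization of width $r$. The entrywise product of factorizations of widths $r$ and $r'$ has a factorization of width $rr'$.*

*Proof.* For the first claim, let one factor list the distinct rows or columns, and let the other select among them. For the second, use $\langle x,y\rangle\langle x',y'\rangle=\langle x\otimes x',y\otimes y'\rangle$. ∎
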